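# A Direct Proof of the Existence of Solutions for Non-monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and self-contained proof of the main existence theorem of Arefizadeh and Nedić for non-monotone variational inequalities (VIs). The theorem states that the solution set is nonempty and compact when the normal mapping is norm coercive and satisfies a condition on its generalized Jacobian. The known proof relies on the optimality condition and the chain rule of Clarke's nonsmooth calculus. We replace both with one elementary identity: the gradient of a locally Lipschitz function integrates to zero over a bounded strict sublevel set. The hypotheses and the conclusion are unchanged. Through examples, we indicate where the hypotheses enter the argument.

## 1 Introduction

In this paper, we consider the solvability of a VI$(K,F)$ whose set $K$ may be unbounded and whose mapping $F(\cdot)$ need not be monotone. A standard approach is to look for a zero of the normal mapping $F_K^{\rm nor}(\cdot)$ [6]. Theorem 6 of [1], the main existence result of that paper, provides such a zero under norm coercivity and a condition on the generalized Jacobian $\partial F_K^{\rm nor}(\cdot)$. Earlier results in [2] require a maximal rank and use Clarke's inverse function theorem.

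The proof in [1] minimizes $\|F_K^{\rm nor}(\cdot)\|^2$ and then quotes the nonsmooth optimality condition and Clarke's chain rule. This scheme goes back to Clarke [3], and it appears for coercive mappings in [7]. Nearly all of its work lies in the two quoted results. The papers [9] and [12] give other proofs of the chain rule, using support functions and finitely additive density measures, respectively. Both treat the generalized Jacobian through averages of ordinary Jacobians, and they are the closest in spirit to the argument below.

We also start from a minimizer of the norm, but we use no nonsmooth calculus. The idea is to average over sublevel sets of the function being minimized, because there the average of the gradient is exactly zero. Specifically:

1. In Section 2, we derive this identity from the translation invariance of the integral (Lemma 1).
2. In Section 3, we deduce Theorem 6 of [1] at full strength (Theorem 2), and with it Theorem 7 of [1] (Corollary 1). Beyond basic convexity and integration, the only result we quote is Rademacher's theorem, which already underlies the definition of the generalized Jacobian.

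The individual devices are classical. Lemma 1 is a form of the divergence theorem. Isolating a minimizer by a quadratic term is familiar from [10], and the minimum-norm element of a set of gradients is a standard tool in Lipschitz optimization [8]. The contribution is their combination into a direct proof, which we have not found in the literature.

The paper proceeds as follows. Section 2 contains the definitions and the integral identity. Section 3 proves the theorem and discusses the proof. Section 4 records the consequence for games, and Section 5 closes with a summary.

## 2 Preliminaries

In this section, we fix the notation and prove the facts needed later. The norm $\|\cdot\|$ is Euclidean, and integrals are with respect to the Lebesgue measure. A mapping $G:\mathbb R^m\to\mathbb R^m$ is *norm coercive* if $\|G(x)\|\to\infty$ as $\|x\|\to\infty$.

### 2.1 Normal Mapping

The projection $\Pi_C[\cdot]$ on a nonempty closed convex set $C$ is nonexpansive, and for $z\in C$ we have

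$$z=\Pi_C[v]\quad\Longleftrightarrow\quad\langle v-z,\,y-z\rangle\le0\quad\text{for all }y\in C. \tag{1}$$

**Definition 1.** Let $K\subseteq\mathbb R^m$ be nonempty, closed, and convex, and let $F:K\to\mathbb R^m$. The solution set SOL$(K,F)$ of VI$(K,F)$ consists of the points $x\in K$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in K$. The normal mapping is

$$F_K^{\rm nor}(v)=v-\Pi_K[v]+F(\Pi_K[v])\qquad\text{for }v\in\mathbb R^m.$$

By (1), a point $x\in K$ is a solution exactly when $x=\Pi_K[v]$ for $v=x-F(x)$. This gives the well-known relation [6, Proposition 1.5.9]

$$\mathrm{SOL}(K,F)=\{\Pi_K[v]\mid F_K^{\rm nor}(v)=0\}. \tag{2}$$

### 2.2 Generalized Jacobian

**Theorem 1** (Rademacher; Section 3.1 of [5]). *A locally Lipschitz mapping from $\mathbb R^m$ to $\mathbb R^n$ is differentiable almost everywhere.*

**Definition 2** (Generalized Jacobian [3]). For $G:\mathbb R^m\to\mathbb R^m$, the set $\partial G(x)$ is the convex hull of all limits $\lim_k\nabla G(x^k)$, where $x^k\to x$ and $G(\cdot)$ is differentiable at each $x^k$.

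When $G(\cdot)$ is locally Lipschitz, its points of differentiability are dense and its Jacobians are bounded near $x$. The limits in Definition 2 therefore form a nonempty compact set. The convex hull of a compact set is compact [11, Theorem 17.2], so $\partial G(x)$ is nonempty, compact, and convex.

### 2.3 Integral of the Gradient over a Sublevel Set

**Lemma 1.** *Let $f:\mathbb R^m\to\mathbb R$ be locally Lipschitz, let $c\in\mathbb R$, and assume that $U=\{x\mid f(x)<c\}$ is bounded. Then*

$$\int_U\langle\nabla f(x),d\rangle\,dx=0\qquad\text{for all }d\in\mathbb R^m.$$

*Proof.* The function $u=\min\{f-c,0\}$ is locally Lipschitz and vanishes outside $U$, so it is Lipschitz. By translation invariance,

$$\int_{\mathbb R^m}\frac{u(x+td)-u(x)}{t}\,dx=0\qquad\text{for all }t\in(0,1].$$

The integrands are uniformly bounded and vanish outside a common bounded set. Letting $t\to0$, we obtain $\int_{\mathbb R^m}\langle\nabla u,d\rangle\,dx=0$ by Theorem 1 and dominated convergence. On the open set $U$, we have $u=f-c$. Every point outside $U$ maximizes $u$, so $\nabla u=0$ there whenever it exists. $\square$

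## 3 Non-Monotone Variational Inequalities

In this section, we prove the existence theorem, compare the proof with earlier ones, and examine the assumptions.

### 3.1 Existence of Solutions

**Theorem 2** (Theorem 6 of [1]). *Let $K\subseteq\mathbb R^m$ be nonempty, closed, and convex, and let $F:K\to\mathbb R^m$ be locally Lipschitz. Suppose that $F_K^{\rm nor}(\cdot)$ is norm coercive and that*

$$M^\top F_K^{\rm nor}(x)\ne0\qquad\text{whenever }F_K^{\rm nor}(x)\neq0\text{ and }M\in\partial F_K^{\rm nor}(x). \tag{3}$$

*Then $\mathrm{SOL}(K,F)$ is nonempty and compact.*

*Proof.* The mapping $G=F_K^{\rm nor}$ is locally Lipschitz and norm coercive, so $\|G(\cdot)\|$ has a minimizer $\bar x$. Let $d$ be the projection of the origin on the nonempty compact convex set $C=\{M^\top G(\bar x)\mid M\in\partial G(\bar x)\}$. For $k\ge1$, define

$$f(x)=\|G(x)\|^2-\|G(\bar x)\|^2+\|x-\bar x\|^2,\qquad U_k=\{x\mid f(x)<1/k^2\}.$$

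Since $f(\bar x)=0$ and $f(x)\ge\|x-\bar x\|^2$, the open set $U_k$ is nonempty and lies within distance $1/k$ of $\bar x$.

By Lemma 1, $\langle\nabla f,d\rangle$ cannot be positive almost everywhere on $U_k$. Hence, by Theorem 1, there is a point $x^k\in U_k$ at which $G(\cdot)$ is differentiable and

$$\tfrac12\langle\nabla f(x^k),d\rangle=\left\langle\nabla G(x^k)^\top G(x^k)+x^k-\bar x,\ d\right\rangle\le0.$$

As $x^k\to\bar x$, a subsequence of the bounded matrices $\nabla G(x^k)$ converges to some $M\in\partial G(\bar x)$. Using (1) for the projection $d=\Pi_C[0]$, and passing to the limit in the preceding relation, we obtain

$$\|d\|^2\le\langle M^\top G(\bar x),d\rangle\le0.$$

Thus $0=d\in C$, and (3) forces $G(\bar x)=0$.

The zero set of $G(\cdot)$ is therefore nonempty, and it is compact by continuity and norm coercivity. By (2), SOL$(K,F)$ is its image under the continuous mapping $\Pi_K[\cdot]$. $\square$

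The transpose of a nonsingular matrix cannot annihilate a nonzero vector, so the maximal rank version follows at once.

**Corollary 1** (Theorem 7 of [1]). *Theorem 2 remains true if (3) is replaced with the requirement that all matrices in $\partial F_K^{\rm nor}(x)$ are nonsingular whenever $F_K^{\rm nor}(x)\ne0$.*

### 3.2 Comparison with Earlier Proofs

The proofs in [1, 3, 7] use the two relations

$$0\in\partial\|G\|^2(\bar x)\qquad\text{and}\qquad\partial\|G\|^2(\bar x)\subseteq\{2M^\top G(\bar x)\mid M\in\partial G(\bar x)\}.$$

Together they are the whole difficulty of the theorem, and neither is immediate from Definition 2.

In the standard development [4, Chapter 2], the first relation is proved for the generalized gradient defined through the generalized directional derivative. That object must then be identified with a convex hull of limits of gradients [4, Theorem 2.5.1], which takes Fubini's theorem and integration along almost every line. The second relation is a case of [4, Theorem 2.6.6]. It does not follow from the ordinary chain rule alone, since $\|G\|^2$ may be differentiable at points where $G(\cdot)$ is not.

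The proof of Theorem 2 bypasses both relations and never forms a generalized gradient of $\|G\|^2$. It uses no generalized directional derivative, mean value theorem, selection of lines, or smoothing of $G(\cdot)$. The points where $G(\cdot)$ is not differentiable need no separate treatment, because they do not affect the integral. All the analysis beyond Theorem 1 is the single passage to the limit under the integral in Lemma 1.

### 3.3 Role of the Assumptions

The first example shows that some averaging of Jacobians is needed.

**Example 1.** Let $K=[0,\infty)\times\mathbb R$ and $F(x)=[-x_1-1,\ x_2]^\top$. The normal mapping $G(x)=[-|x_1|-1,\ x_2]^\top$ is norm coercive and has no zero. Every limit of its Jacobians is one of the nonsingular matrices $\mathrm{diag}(\pm1,1)$. Hence, Theorem 2 fails if the convex hull is dropped from Definition 2. Here $\bar x=0$, and the sets $U_k$ are symmetric under $x_1\mapsto-x_1$. The average of $\nabla G$ over each of them is $\mathrm{diag}(0,1)$, which is exactly the matrix violating (3). $\square$

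**Remark.** Theorem 8 of [1] is a separate statement, asserting that $\partial(tF)_K^{\rm nor}(\cdot)$ has maximal rank everywhere for some $t>0$. Example 1 meets its hypotheses, since $\nabla F=\mathrm{diag}(-1,1)$ and $\partial\Pi_K[x]\subseteq\{\mathrm{diag}(s,1)\mid 0\le s\le1\}$. However, $\partial(tF)_K^{\rm nor}(0)=\{\mathrm{diag}(a,t)\mid -t\le a\le1\}$ contains a singular matrix for every $t>0$. That statement therefore needs a further assumption. Theorems 6 and 7 of [1] do not depend on it.

The second example shows that the conclusion of Rademacher's theorem does not by itself yield a solution.

**Example 2.** Let $h$ be the Cantor function, extended to $\mathbb R$ by $h(x+1)=h(x)+1$. Let $K=\mathbb R$ and $F(x)=3+x-2h(\min\{x,0\})$, so that $F_K^{\rm nor}=F$. Since $h(x)\le x+1$, we have $F(x)\ge1+|x|$. Thus $F(\cdot)$ is norm coercive and has no zero.

Outside the copies of the Cantor set in $(-\infty,0]$, we have $F'=1$. At their points, $F(\cdot)$ is not differentiable, because each such point lies in intervals of length $3^{-n}$ over which $h(\min\{\cdot,0\})$ increases by $2^{-n}$. So $F(\cdot)$ is continuous and differentiable almost everywhere, $\partial F(x)=\{1\}$ for all $x$, and (3) holds. What is missing is the Lipschitz bound, which permits dominated convergence in Lemma 1. $\square$

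**Remark.** On the other hand, some differentiability result cannot be avoided. Suppose that $H:\mathbb R^m\to\mathbb R^m$ were $L$-Lipschitz and nowhere differentiable. With $e_1$ the first coordinate vector, set

$$F(x)=H(x)-H(0)+(L+1)\sqrt{1+\|x\|^2}\;e_1 .$$

Then $\|F(x)\|\ge\sqrt{1+\|x\|^2}$ and $\partial F(x)=\emptyset$ for all $x$, which contradicts Theorem 2 with $K=\mathbb R^m$. Hence, the theorem itself implies that Lipschitz mappings have points of differentiability.

## 4 Implications for Games

In this section, we consider $N$ players, where player $i$ selects $x_i$ from a nonempty closed convex set $K_i$ to minimize a cost $f_i(x_i,x_{-i})$ that is differentiable in $x_i$. Let $K=K_1\times\cdots\times K_N$ and $F=(\nabla_{x_1}f_1,\ldots,\nabla_{x_N}f_N)$. As in [1], a quasi-Nash equilibrium is a solution to VI$(K,F)$.

**Corollary 2.** *If $K$ and $F(\cdot)$ satisfy the assumptions of Theorem 2, then the quasi-Nash equilibria form a nonempty compact set. If each $f_i$ is also convex in $x_i$, then each of them is a Nash equilibrium.*

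*Proof.* The first statement is Theorem 2. For the second, let $x^*$ be a solution and vary only the $i$th block in Definition 1. By convexity, for all $x_i\in K_i$,

$$f_i(x_i,x_{-i}^*)-f_i(x^*)\ge\langle\nabla_{x_i}f_i(x^*),x_i-x_i^*\rangle\ge0.\qquad\square$$

## 5 Conclusions

This paper has proved the main existence theorem of [1], under its original assumptions, directly from the definition of the generalized Jacobian. A quadratic term makes the sublevel sets shrink to a minimizer of $\|F_K^{\rm nor}(\cdot)\|$, and the gradient integrates to zero over each of them. This identity takes the place of both the nonsmooth optimality condition and the nonsmooth chain rule.

## References

[1] S. Arefizadeh and A. Nedić. Existence of solutions for non-monotone variational inequalities and implications for games. *Journal of Optimization Theory and Applications*, 210:23, 2026. Theorem numbers and statements refer to arXiv:2512.16141.

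[2] S. Arefizadeh and A. Nedić. On non-monotone variational inequalities. Preprint arXiv:2510.02724, 2025.

[3] F. H. Clarke. On the inverse function theorem. *Pacific Journal of Mathematics*, 64(1):97–102, 1976.

[4] F. H. Clarke. *Optimization and Nonsmooth Analysis*. SIAM, 1990.

[5] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[6] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[7] M. Galewski and M. Rădulescu. On a global implicit function theorem for locally Lipschitz maps via nonsmooth critical point theory. Preprint arXiv:1704.04280, 2017.

[8] A. A. Goldstein. Optimization of Lipschitz continuous functions. *Mathematical Programming*, 13:14–22, 1977.

[9] C. Imbert. Support functions of the Clarke generalized Jacobian and of its plenary hull. *Nonlinear Analysis*, 49(8):1111–1125, 2002.

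[10] E. J. McShane. The Lagrange multiplier rule. *American Mathematical Monthly*, 80(8):922–925, 1973.

[11] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[12] F. Schuricht. Density measures and applications. Preprint arXiv:2604.10670, 2026.
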